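# Optimal Regret for Robustness Evaluation with Many Margins and Many Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of an incentive mechanism is the bounded rationality level at which the first of its margin functions turns negative. Hu, Zhang, and Li (2019) locate this level with a continuum-armed bandit solver and give an $O(\sqrt T)$ regret bound for one margin with one root. We remove both restrictions and determine the optimal regret. Given $m$ continuous margins, our solver brackets a sign change of their minimum with precision $2^{-N}$ and error rate $\delta$. Its regret over a given budget of $T$ runs is
$$O\Big(\sqrt{T\,\big(N+m\min\{k,N\}+m\ln(1/\delta)\big)}\Big).$$
Here $k$ is the number of intervals, each with one margin negative throughout, needed to cover the levels where the mechanism fails. The solver does not need to know $k$. A lower bound matches the dependence on all five parameters.

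## Introduction

An incentive mechanism works only while several conditions hold together. No type of any agent should gain from any deviation, and the performance should remain acceptable. Hu, Zhang, and Li (2019) express each condition by a margin function of the bounded rationality level, which can only be sampled by simulation. Their solver, CABS, bisects to depth $N$ in search of the root of a margin, and each run is charged the absolute expected margin. Their main result (Propositions 2 and 3 there) states that, with probability $1-\delta$, the output is correct and the regret is $O(\sqrt T)$.

This result leaves three questions. Firstly, its proof assumes a unique root, although a margin may turn negative and later recover. Secondly, the dependence on $N$ and $\delta$ is hidden, and no lower bound is given. Thirdly, a mechanism has many margins, and solving them separately repeats the whole search for each one.

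In this paper, we answer all three. The main result, Proposition 5, bounds the regret by $O(\sqrt{T\Lambda})$, where
$$\Lambda=N+m\min\{k,N\}+m\ln(1/\delta). \tag{1}$$
Proposition 7 shows that no solver does better. Thus a bit of precision adds one to $\Lambda$, however many margins there are. Each further interval of failure adds $m$, up to a total of $mN$. The table compares our bounds with those obtained by tracking the parameters through the analysis of CABS.

| Setting | CABS | This paper (optimal) |
|---|---|---|
| One margin, one root | $\sqrt{TN\ln(N/\delta)}$ | $\sqrt{T(N+\ln(1/\delta))}$ |
| One margin, any roots | not analyzed | $\sqrt{T(N+\ln(1/\delta))}$ |
| $m$ margins, one root each | $\sqrt{TmN\ln(mN/\delta)}$ | $\sqrt{T(N+m\ln(1/\delta))}$ |
| $m$ margins, any roots | not analyzed | $\sqrt{T\Lambda}$ |

The last column assumes that $T$ is given. Otherwise our solver adds $m\ln\ln(4T)$ to $\Lambda$. Proposition 8 shows that an iterated logarithm is then unavoidable. Since CABS is not given $T$, its $O(\sqrt T)$ bound cannot hold uniformly over margins and times.

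## Related Work

Noisy binary search is usually studied for one monotone sequence. Feige et al. (1994) introduced the backtracking walk that we adapt. Karp and Kleinberg (2007) allowed the bias to vary with the query, and Gretta and Price (2023) obtained the sharp sample complexity for that model. Cheshire, Ménard, and Carpentier (2020) proved that the minimax simple regret for $2^N$ monotone arms is of order $\sqrt{N/T}$. Vakili, Salgia, and Zhao (2019) combined backtracking with sequential tests for convex optimization. In stochastic root finding, Frazier, Henderson, and Waeber (2019) and Yu, Banerjee, and Ritov (2025) bound the estimation error for one function with a single crossing. In contrast, we bound the cumulative regret and allow any number of crossings.

For several unknown thresholds, Gao et al. (1993) showed that $\Theta(m+N)$ noiseless queries find the smallest of $m$ numbers of $N$ bits. This is the noiseless counterpart of our case $k=1$. With noise, Lau and Scarlett (2025) identify the best quantile by running a binary search for each active arm. Abronin, Gasnikov, and Dvinskikh (2026) give lower bounds for finding the tightest of $m$ noisy linear constraints. In these threshold problems a violated constraint stays violated, so the term $m\min\{k,N\}$ does not arise.

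We also use Wald's (1945) sequential test, the geometric allocation of median elimination (Even-Dar, Mannor, and Mansour 2002), and Farrell's (1964) argument for the iterated logarithm. The terms $N$ and $m\ln(1/\delta)$ in our lower bound are standard. The regret upper bound and the tight dependence on $k$ are the new contributions.

## Robustness Evaluation Framework

We keep the framework of Hu, Zhang, and Li and replace its solver. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

### Robustness Formulation

There are $m$ continuous expected margins $f_1,\dots,f_m:[0,1]\to[-1,1]$ with $f_j(0)\ge0$. They represent the agent-type-action combinations and the performance. A *run* of arm $(j,\gamma)$ returns an independent sample $Q\in[-1,1]$ with mean $f_j(\gamma)$, whose law depends only on the arm. With $F=\min_j f_j$, the robustness is
$$R=\max\{\bar\gamma\in[0,1]: F\ge0\text{ on }[0,\bar\gamma]\}.$$
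If a solver runs the arms $(j_t,\gamma_t)$ and stops after $\tau\le\infty$ runs, its regret is
$$L(T)=\sum_{t\le \min\{T,\tau\}}|f_{j_t}(\gamma_t)|.$$
This is the regret of Hu, Zhang, and Li, summed over the margins.

The *cover number* $k\le\infty$ is the least number of intervals whose union is $\{F<0\}$ and on each of which some fixed margin is negative. If every margin has at most one root, then $k\le1$.

Fix $N\ge1$ and $\delta\le1/2$, and divide $[0,1]$ into a grid of $2^N$ equal *cells*. A grid interval $[l,r]$ is *crossing* if

- $l$ is the left end of the grid or $F(l)>0$, and
- $r$ is the right end of the grid or $F(r)<0$.

The solver must output a crossing cell $[l,r]$. Such a cell always satisfies $R\le r$, and it contains a root of $F$ if $F(1)\le0$. It contains $R$ whenever $F<0$ on $(R,1]$, and in particular when every margin has at most one root.

Continuity alone does not allow any solver to certify a positive lower bound on $R$. Within any finite number of runs, some short interval near zero is visited with arbitrarily small probability, and a negative dip inserted there would go unnoticed.

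### Continuum-Armed Bandit Solver

Firstly, we need a test that stops early when a margin is large. Fix a tolerance $\epsilon\le1/16$.

**Algorithm 1: Test$(A,x,z,u)$**

*Input:* a nonempty set $A$ of margins, a level $x$, an offset $|z|\le7\epsilon$, and a strength $u\ge1$. The *price* of the test is $p=|A|u$.

1. Set $S=0$ and take the margins of $A$ in turn. Run the current margin at $x$ repeatedly, adding $Q-z$ to $S$. It is finished once its own runs have contributed at least $u/\epsilon$.
2. Output High when all margins are finished. Before that, output Low as soon as $S\le-70p/\epsilon$ or the number of runs reaches the limit $\lceil6p/\epsilon^2\rceil$.

Let $\mu=\min_{j\in A}f_j(x)$. The test is *faulty* if

- (a) it outputs High although $\mu\le z-\epsilon$;
- (b) it outputs Low although $\mu\ge z+\epsilon$; or
- (c) it outputs Low before the run limit although $\mu\ge z-9\epsilon$.

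Its *load* is $\sum_{j\in A}|\Sigma_j|$, where $\Sigma_j$ is the sum of the samples it has drawn so far from margin $j$.

**Proposition 1.** *A test is faulty with probability at most $2e^{-u}$. It uses at most $7p/\epsilon^2$ runs, and its load never exceeds $124p/\epsilon$.*

*Proof.* The bound on runs is immediate. A run changes $S$ by at most 2, so no margin contributes more than $2u/\epsilon$, and $S\le2p/\epsilon$. The finished margins contribute at most $2p/\epsilon$ in total. The current margin contributes at most $73p/\epsilon$ in absolute value. Removing the offset adds at most $49p/\epsilon$, which gives the load bound.

Hoeffding's lemma gives $\mathbb Ee^{\pm\epsilon(Q-z)}\le e^{\pm\epsilon(f_j(x)-z)+\epsilon^2/2}$. Let $S_t$ be the value of $S$ after $t$ runs. Each fault forces a nonnegative supermartingale started at 1 to reach $e^u$:

- For (a), use the exponential of $\epsilon$ times the contribution of a minimizing margin.
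- For (b), use $\exp(-\epsilon S_t+t\epsilon^2/2)$, which reaches $e^{70p}$ or $e^{-2p+3p}$.
- For (c), use $\exp(-\epsilon S_t-9.5t\epsilon^2)$, which reaches $e^{70p-66.5p}$.

By Ville's inequality, each fault has probability at most $e^{-u}$. The conditions on $\mu$ in (a) and (b) exclude each other. $\square$

Secondly, we use the test in a backtracking search. Write $[m]=\{1,\dots,m\}$. The *sign* of an interior grid point $x$ is measured as follows. If Test$([m],x,-\epsilon,7)$ is Low, the sign is $-$. Otherwise it is $+$ or $0$ according as Test$([m],x,7\epsilon,7)$ is High or Low. The left and right ends of the grid have signs $+$ and $-$ without testing. If neither test is faulty, then
$$-\ \Rightarrow\ F(x)<0,\qquad +\ \Rightarrow\ F(x)>6\epsilon,\qquad 0\ \Rightarrow\ -2\epsilon<F(x)<8\epsilon. \tag{2}$$
In the last case the second test uses at least $42m/\epsilon^2$ runs, because it has no fault of type (c).

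Call an interval *admissible* if it satisfies the definition of crossing with $F(r)<0$ relaxed to $F(r)<6\epsilon$. A *refinement rule* maps an interval of at least two cells to a subinterval. It has *depth* $D$ if its calls on crossing intervals can be classified as successful or not, so that the following hold:

- Given the past, a call succeeds with probability at least $49/50$.
- A successful call returns an admissible interval.
- In any sequence of calls, each applied to the previous output, at most $D$ succeed.

To *cut* an interval at an interior point $x$, run Test$([m],x,\epsilon,7)$. Keep the part to the right of $x$ after High and the part to the left after Low. A cut at an endpoint does nothing. A cut with a nonfaulty test preserves admissibility. Hence *bisection*, which cuts at a middle grid point, has depth $B$ on any grid of at most $2^B$ cells.

**Algorithm 2: Backtracking Exploration**

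*Input:* a grid, a tolerance, a refinement rule, and a multiple $n$ of 8.

1. Start with a stack containing the whole grid. Perform steps 2–5 for $n$ rounds.
2. Measure afresh the signs of the endpoints of the top interval $[l,r]$.
3. If a sign is 0, record that point. The round is *idle* and the stack is unchanged.
4. Otherwise, pop the stack unless the signs are $(+,-)$. If they are, push the refinement of $[l,r]$, or push a *copy* of $[l,r]$ if it is a cell.
5. If the stack holds $n/8$ copies, stop and return the top cell.

A round is *faulty* if one of its sign tests is faulty, or if it calls the rule unsuccessfully on a crossing interval.

**Proposition 2.** *Let the rule have depth $D$. With probability at least $1-e^{-n/60}$, fewer than $n/8$ rounds are faulty. In that case any returned cell is crossing. If moreover $n\ge4D$ and no cell is returned, then more than $n/4$ rounds are idle.*

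*Proof.* Given the past, a round is faulty with probability at most $8e^{-7}+1/50<1/32$. By the Azuma–Hoeffding inequality, the number $\phi$ of faulty rounds satisfies
$$\Pr(\phi\ge n/8)\le e^{-2n(3/32)^2}\le e^{-n/60}.$$
Suppose $\phi<n/8$. If a cell is returned, one of its copies was pushed in a nonfaulty round, so it is crossing by (2).

By (2), a nonfaulty round pushes only admissible intervals and pops only inadmissible ones. So every pop is faulty or undoes a faulty push, and there are at most $\phi$ pops. If no cell is returned, the final number $h$ of entries above the bottom of the stack is less than $D+\phi+n/8$. The number of idle rounds is therefore at least $n-h-2\phi>n/2-D\ge n/4$. $\square$

Thirdly, we replace bisection, which pays price $7m$ for one bit. For a price of the same order, our rule either gains $m$ bits or leaves one interval of the cover behind.

Given a set $A$, a *vote* at $x$ draws $j\in A$ uniformly and runs Test$(\{j\},x,3\epsilon,7)$. It returns $+1$ for High and $-1$ for Low. Let $g_A(x)$ be its mean. Algorithms 1 and 2 do not use continuity, so they can be applied to the single margin $g_A$, with votes as samples. Since $2e^{-7}<1/8$, we have
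$$g_A(x)>-\tfrac12\ \Rightarrow\ |\{j\in A:f_j(x)>2\epsilon\}|\ge|A|/8, \tag{3}$$
$$g_A(x)<\tfrac12\ \Rightarrow\ \min_{j\in A}f_j(x)<4\epsilon. \tag{4}$$
To *split* $s$ consecutive units into $2^B$ groups means to form $\min\{s,2^B\}$ consecutive groups that are as equal as possible. Passing to one group lowers $\lceil\log_2s\rceil$ by at least $B$, or to zero.

**Algorithm 3: Refinement by Elimination**

*Input:* an interval $[l_0,r_0]$.

1. Split its cells into $2^m$ groups, called *parts*. Set $[l,r]=[l_0,r_0]$ and $A=[m]$.
2. While $[l,r]$ has more than one part and $A\ne\emptyset$, repeat steps 3–5. Abort the loop if the values of $w$ from earlier iterations sum to at least $26400m$.
3. Set $w=\sqrt{m|A|}$ and $u=13+\ln(m/w)$.
4. Split the parts of $[l,r]$ into $2^{\lceil w\rceil}$ groups. With these groups as cells, apply Algorithm 2 to $g_A$, using bisection, tolerance $1/16$ and $72\lceil w\rceil$ rounds. Let $[x_1,x_2]$ be the returned group. If there is none, let $x_1=x_2$ be the point recorded in a uniformly random idle round, or $l$ if no round was idle.
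5. For $x=x_1$ and then $x=x_2$, provided $l<x<r$, run Test$(A,x,5\epsilon,u)$. After High, set $l=x$. After Low, set $r=x$ and delete from $A$ every $j$ for which Test$(\{j\},x,\epsilon,u)$ is High.
6. After the loop, let $[a,r]$ be the last part of $[l,r]$. Cut $[l_0,r]$ at $a$, bisect the result unless it is a cell, and return the interval obtained.

**Proposition 3.** *Algorithm 3 has depth $D=\min\{N,\lceil N/m\rceil+k+1\}$. In every call, its tests on the true margins have total price at most $Cm$.*

*Proof. Price.* Step 4 uses at most $Cw$ votes, each of price 7. Step 5 has price at most $3|A|u\le39w$, since $|A|=w^2/m$ and $u\le13m/w$. The abort rule gives $\sum w\le26401m$, and step 6 has price at most $14m$.

*Progress.* Call the pair $(x_1,x_2)$ good if it bounds a group or is a single interior point, and
$$\big(x_1=l\ \text{ or }\ g_A(x_1)>-\tfrac12\big)\quad\text{and}\quad\big(x_2=r\ \text{ or }\ g_A(x_2)<\tfrac12\big).$$
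The event in Proposition 2 holds in step 4 with probability at least $1-e^{-1.2}>2/3$. On it, a returned group is good. If no group is returned, more than half of the idle rounds are nonfaulty, and their points satisfy $|g_A|<1/2$ by (2). So the pair is good with probability at least $1/3$.

Suppose the pair is good and the tests at offset $5\epsilon$ are nonfaulty. There are two cases.

- A test at $x_1$ is made and is Low. By (3), at least $|A|/8$ margins of $A$ exceed $2\epsilon$ there. Each survives deletion with probability at most $2e^{-u}$. By Markov's inequality, $A$ loses at least a sixteenth of its members, except with probability $4e^{-u}$.
- Otherwise, (4) forces $x_1\ne x_2$, and any test at $x_2$ is Low. The new interval is then the group $[x_1,x_2]$.

One of these two kinds of progress thus occurs with conditional probability at least $(1-8e^{-13})/3\ge1/4$.

Define $\Psi=\lceil\log_2(\text{number of parts of }[l,r])\rceil+32\sqrt{m|A|}$, and set $\Psi=0$ once one part remains or $A$ is empty. This potential never increases and starts at no more than $33m$. Either kind of progress lowers it by at least $w$, because $1-\sqrt{15/16}\ge1/32$. Hence
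$$\mathbb E\sum w\le132m. \tag{5}$$

*Success.* Let $[l_0,r_0]$ be crossing. If $k<\infty$, fix a cover of size $k$, the same for all calls. If also $r_0<1$, then $F(r_0)<0$. In this case let $W$ be a cover interval containing $r_0$, and let $j^*$ be its margin. In the other cases set $W=\emptyset$ and $j^*=1$. Note that if a point $y\le r_0$ is outside $W$, then so is every point to its left.

Declare the call successful if the loop is not aborted and none of the following is faulty: the tests at offset $5\epsilon$, the deletion tests of $j^*$, and the two cuts. By (5), an abort has probability at most $1/200$. One iteration has a listed fault with conditional probability at most $6e^{-u}=6e^{-13}w/m$. By (5), these probabilities sum to less than $0.002$ in expectation. The cuts add $4e^{-7}$. So the call succeeds with probability at least $49/50$.

A successful call maintains three invariants:

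- (i) $r=r_0$ or $F(r)<6\epsilon$;
- (ii) $j^*\in A$ or $r\notin W$;
- (iii) $l=l_0$ or $l\notin W$.

For (i), $r$ moves only after Low at offset $5\epsilon$. For (ii), $j^*$ is deleted only when $f_{j^*}(r)>0$, and $r$ never increases. For (iii), suppose $l$ moves to $x$. If $j^*\in A$, then $f_{j^*}(x)>4\epsilon$. Otherwise $x<r\notin W$. In both cases $x\notin W$.

By (i), $[l_0,r]$ is admissible, and so is the output. The loop ends with $a=l$ or $A=\emptyset$, so (ii) and (iii) give $a=l_0$ or $a\notin W$.

*Depth.* For an interval, let $\sigma=\lceil\log_2(\text{number of cells})\rceil\le N$. Let $\kappa(x)$ be the number of cover intervals meeting $[0,x]$, plus one if $x=1$. Every call lowers $\sigma$, so the depth is at most $N$.

Now let $k<\infty$. In a successful call, the first cut leaves either the single part $[a,r]$, or $[l_0,a]$ with $a\notin W$. In the first case $\sigma$ falls by at least $m$ or to zero. In the second case $\kappa(a)<\kappa(r_0)$, because $r_0=1$ or $W$ lies to the right of $a$. Along nested intervals, neither $\sigma$ nor the value of $\kappa$ at the right endpoint increases. So the two cases occur at most $\lceil N/m\rceil$ and $k+1$ times, respectively. $\square$

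Lastly, we tune the tolerance and the number of rounds. Many idle rounds indicate that the tolerance was too coarse. Few idle rounds indicate that $n$ was too small for the unknown $k$.

**Algorithm 4: The Solver**

*Input:* $N$, $\delta$, and a planned budget $T_0\ge1$. Use $T_0=1$ if no budget is known.

1. Set $n=0$ and $b=T_0$. Perform steps 2–4 for epochs $i=1,2,\dots$.
2. Raise $n$ to $8\lceil8\ln(4i^2/\delta)\rceil$ if it is smaller. Then raise $b$ to $256mn$ if it is smaller.
3. Run Algorithm 2 on the full grid with $n$ rounds, tolerance $\epsilon=\sqrt{mn/b}$, and Algorithm 3 as its rule. If it returns a cell, output that cell and stop.
4. If more than $n/4$ rounds were idle, double $b$. Otherwise double $n$.

## Theoretical Analysis

We treat the error rate first and the regret second. Let $n_i,b_i,\epsilon_i$ be the values used in epoch $i$. Let $\mathcal G$ be the event that every epoch $i$ has fewer than $n_i/8$ faulty rounds.

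**Proposition 4.** *We have $\Pr(\mathcal G)\ge1-\delta/2$, and on $\mathcal G$ any output is a crossing cell.*

*Proof.* Apply Proposition 2 to each epoch and use $\sum_i\delta/(4i^2)<\delta/2$. $\square$

**Proposition 5 (main result).** *For any margins, with probability at least $1-\delta$, any output of Algorithm 4 is a crossing cell and*
$$L(T)\le C\sqrt{T\,\big(\Lambda+m\ln\ln(4T/T_0)\big)}\qquad\text{for all }T\ge T_0,$$
*where $\Lambda$ is given by (1). In particular, the choice $T_0=T$ gives $L(T)\le C\sqrt{T\Lambda}$.*

*Proof.* Let $Q_t$ be the sample in run $t$, and let $s_t=\operatorname{sign}f_{j_t}(\gamma_t)$. With sums over $t\le\min\{T,\tau\}$,
$$L(T)=\sum_t s_tQ_t+M_T,\qquad M_T=\sum_t s_t\big(f_{j_t}(\gamma_t)-Q_t\big).$$
Each run belongs to exactly one test on the true margins, and $s_t$ is constant over the runs of one margin in that test. So $\sum_ts_tQ_t$ is at most the total load at time $T$.

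The process $M$ is a martingale whose increments have conditional range at most 2. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$\max_{t\le2^vT_0}M_t\le\sqrt{2^{v+1}T_0\ln(4v^2/\delta)}\qquad\text{for all integers }v\ge1.$$
Taking $2^{v-1}T_0\le T<2^vT_0$ shows that $M_T$ obeys the claimed bound. It remains to bound the load on $\mathcal G$.

By Proposition 3, a round has price at most $Cm$. By Proposition 1, epoch $i$ therefore uses at most $Cb_i$ runs and has load at most $Cmn_i/\epsilon_i=C\sqrt{mn_ib_i}$. The product $n_ib_i$ at least doubles between epochs. Thus
$$\text{the total load of epochs }1,\dots,i\text{ never exceeds }C\sqrt{mn_ib_i}. \tag{6}$$

On $\mathcal G$, Proposition 2 shows that $n$ is doubled only when $n<4D$. This happens at most $D$ times. If $b$ is doubled $\beta$ times before epoch $i$, then $i\le1+D+\beta$ and $n_i\le\max\{8D,\,C\ln(4i^2/\delta)\}$. Since $mD\le N+m\min\{k,N\}+2m$, we obtain
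$$mn_i\le C\big(\Lambda+m\ln(1+\beta)\big). \tag{7}$$

On $\mathcal G$, an epoch that doubles $b$ has more than $n/8$ nonfaulty idle rounds. It therefore uses more than $(n/8)\cdot42m/\epsilon^2>5b$ runs. Let $i$ be the epoch containing run $\min\{T,\tau\}$. Every earlier doubling of $b$ produced a value at most $T$, so
$$2^\beta T_0\le T\qquad\text{and}\qquad b_i\le\max\{T,256mn_i\}.$$
If $T\ge256mn_i$, then (6) bounds the load by $C\sqrt{mn_iT}$. Otherwise $L(T)\le T\le16\sqrt{mn_iT}$. Substituting $\beta\le\log_2(T/T_0)$ into (7) and using Proposition 4 completes the proof. $\square$

The stopping time is controlled by the size of $F$ alone, even if some margins are near zero at levels where another has clearly failed.

**Proposition 6.** *Let $T_0=1$, and suppose $|F|\ge\Delta>0$ at all interior grid points. On $\mathcal G$, the solver stops after at most $C\big(\Lambda+m\ln\ln(4/\Delta)\big)/\Delta^2$ runs.*

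*Proof.* A doubling of $b$ requires a nonfaulty idle round. By (2), this forces $\Delta<8\epsilon$, that is, $b<64mn/\Delta^2$. Hence $256m\,2^\beta\le b_i\le256mn_i/\Delta^2$. Substituting $\beta\le\log_2(n_i/\Delta^2)$ into (7) and solving for $n_i$ gives
$$mn_i\le C\big(\Lambda+m\ln\ln(4/\Delta)\big).$$
This bounds $\beta$ and therefore $i$, so the solver stops. Epoch $i$ uses at most $Cb_i\le C\sqrt{mn_ib_i}/\Delta$ runs. These bounds grow geometrically, so their sum is at most $Cmn_i/\Delta^2$ for the last epoch $i$. $\square$

## Hypothetical Testbeds

We now construct testbeds on which no solver improves these rates. A solver may be randomized and may use any arms in $[m]\times[0,1]$. It can stop only by outputting an interval of length at most $2^{-N}$. In every testbed, $F$ is nonincreasing with the unique root $R$, and an output is *wrong* if it misses $R$. Assume $N\ge7$ and $\delta\le1/16$.

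A *step instance* has samples in $\{-1,1\}$ and piecewise constant margins with values $\pm\epsilon$, where $\epsilon\le1/25$. Its minimum $F$ jumps once, from $\epsilon$ to $-\epsilon$, at a point $\theta$. The Kullback–Leibler (KL) divergence between its two sample laws is at most $3\epsilon^2$. A solver *locates* the instance within $T$ runs if, with probability at least $1-\delta$, it stops by then with an output containing $\theta$.

Step instances suffice, although they are discontinuous. For each random seed, a solver has finitely many possible levels for its first $T$ runs. The expected counting measure of these levels is finite, so it has countably many atoms. We always place breakpoints outside these atoms, for every $T$.

Now make the margins continuous within distance $\zeta$ of the breakpoints. At $\theta$, interpolate linearly through zero. At any other breakpoint, let falling margins fall just before it and rising margins rise just after it. The cover number does not grow, and $F$ is nonincreasing with the unique root $\theta$. The probability that one of the first $T$ runs meets an altered region tends to zero with $\zeta$. Every other run costs $\epsilon$. We conclude:

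> $(*)$ Suppose that on each smoothed instance, with probability at least $1-\delta$, a solver gives no wrong output and has $L(T)<\epsilon T$. Then it locates the step instance within $T$ runs.

### Given Budget

**Proposition 7.** *Let $m,k,T\ge1$. For every solver, even one that knows $k$ and $T$, there are $m$ continuous margins with cover number at most $k$ on which, with probability greater than $\delta$, the output is wrong or*
$$L(T)\ge c\min\{T,\sqrt{T\Lambda}\}.$$

*Proof.* We show that locating all step instances of cover number at most $k$ within $T$ runs requires $T>c_0\Lambda/\epsilon^2$, for an absolute constant $c_0>0$. The proposition then follows from $(*)$ with $\epsilon=\min\{1/25,\sqrt{c_0\Lambda/T}\}$. It suffices to treat the three terms of $\Lambda$ separately.

*The term $m\min\{k,N\}$.* Let $1\le H\le(N-1)/6$. Choose $64^H$ points of $(0,1)$ more than $2^{-N}$ apart. Each is the left end of a piece that extends to the next point, or to 1. Arrange the pieces, in order, as the leaves of a complete 64-ary tree.

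Draw $\theta$ uniformly from the chosen points. Let $B_0\supset\dots\supset B_H$ be the intervals on the path from the root of the tree to the piece of $\theta$. Draw $J_0,\dots,J_{H-1}$ independently and uniformly from $[m]$. All margins are positive to the left of $\theta$. At $\gamma\ge\theta$ the only negative margin is $J_h$, where $h\le H-1$ is the largest index with $\gamma\in B_h$. The cover number is at most $H$.

Set $q=\lfloor m/(600\epsilon^2)\rfloor\ge m/(1200\epsilon^2)$ and fix $h<H$. Truncate the history at the $q$-th run in $B_h$, at stopping, or at run $T$, whichever comes first. Let $E_h$ be the event that, in this history, one of the following happens:

- the solver stops with an output containing $\theta$ after fewer than $q$ runs in $B_h$;
- more than $q/2$ runs fall in $B_{h+1}$.

Condition on $B_h$ and $J_0,\dots,J_{h-1}$, which determine the margins outside $B_h$. Consider the reference law under which all margins are positive inside $B_h$. Under this law the history is independent of $\theta$ and $J_h,\dots,J_{H-1}$. An output contains at most one candidate for $\theta$, and the expected number of runs in $B_{h+1}$ is at most $q/64$. So $E_h$ has reference probability at most $1/64+2/64$.

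Under the reference law, a run in $B_h$ uses an arm that is negative in the true instance with probability at most $1/m$. By the chain rule, the KL divergence from the reference law to the true law of the truncated history is, on average over instances, at most $3q\epsilon^2/m\le1/200$. Pinsker's and Jensen's inequalities give
$$\Pr(E_h)\le\tfrac3{64}+\tfrac1{20}<\tfrac1{10}.$$

By Markov's inequality, with probability at least $4/5$ more than half of the events $E_h$ fail. If the solver stops correctly within $T$ runs and $E_h$ fails, it makes at least $q/2$ runs in $B_h\setminus B_{h+1}$. These sets are disjoint. Locating all the instances therefore requires
$$T>\frac{qH}{4}\ge\frac{mH}{4800\,\epsilon^2}. \tag{8}$$
Take $H=\min\{k,\lfloor(N-1)/6\rfloor\}\ge\min\{k,N\}/12$.

*The term $N$.* Apply (8) with one margin and $H=\lfloor(N-1)/6\rfloor$, and give the solver $m$ identical copies of that margin. These instances have cover number 1.

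*The term $m\ln(1/\delta)$.* Choose $\theta$ near $1/3$ and $\theta'$ near $2/3$. In instance 0, all margins jump from $\epsilon$ to $-\epsilon$ at $\theta'$. Some margin $j$ then receives at most $T/m$ of the first $T$ runs in expectation. In instance $j$, move the jump of that margin to $\theta$. Both instances have cover number 1, and the divergence from the first to the second over $T$ runs is at most $3\epsilon^2T/m$. If both are located, the Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-3\epsilon^2T/m}$. Hence $T\ge m\ln(1/\delta)/(6\epsilon^2)$. $\square$

Since $L(T)\le T$ always holds, Propositions 5 and 7 match for every $m$, $k\ge1$, $T$, $N\ge7$ and $\delta\le1/16$.

### Unknown Budget

**Proposition 8.** *Let $m=1$ and fix any $T_0$. No solver guarantees, on every continuous nonincreasing margin with one root, that with probability at least $1-\delta$ it gives no wrong output and has $L(T)\le\frac12\sqrt{T\ln\ln T}$ for all $T\ge T_0$.*

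*Proof.* We follow Farrell's (1964) argument. Suppose such a solver exists. Put $T_i=i!$ and $\epsilon_i=\sqrt{(\ln i)/(2T_i)}$. Let $P_i$ and $P_i'$ be the laws under the step instances of height $\epsilon_i$ that jump at the points $\theta$ and $\theta'$ above. For large $i$ we have $\epsilon_iT_i>\frac12\sqrt{T_i\ln\ln T_i}$. By $(*)$, both instances are located within $T_i$ runs.

Over $T_{i-1}$ runs their divergence is at most $3(\ln i)/(2i)=o(1)$. No output is correct for both, so $P_i(\tau\le T_{i-1})\le2\delta+o(1)$. The event $V_i=\{T_{i-1}<\tau\le T_i\}$ thus satisfies $P_i(V_i)\ge1-3\delta-o(1)\ge1/2$.

Let $P_0$ be the law under which all samples are fair signs. The divergence from $P_i$ to $P_0$ over $T_i$ runs is at most $\epsilon_i^2T_i=\frac12\ln i$. By data processing,
$$\tfrac12\ln i\ge\tfrac12\ln\frac1{P_0(V_i)}-\ln2.$$
So $P_0(V_i)\ge1/(4i)$ for all large $i$. This is impossible, because the events $V_i$ are disjoint. $\square$

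## Conclusions

For a given budget, the optimal regret of robustness evaluation is $\Theta(\min\{T,\sqrt{T\Lambda}\})$, with no restriction on the number of margins or roots. Extra roots do not change the rate for one margin. With $m$ margins, each extra interval of failure adds $m$ to $\Lambda$, up to $mN$ in total, and one solver adapts to their number.

Our constants are large and have not been optimized. For an unknown budget, we have shown that a $\ln\ln T$ term is necessary and that $m\ln\ln T$ is sufficient. The exact dependence of this term on $m$ remains open.
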